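# The Strong Oracle Property of Convoluted Rank Regression beyond Square-Root Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Wang and Zou (2024, JASA) proposed sparse convoluted rank regression (CRR) and proved its strong oracle property for bounded fixed designs with a restricted eigenvalue. Their theorem allows $s=o(\log p)$ nonzero coefficients, each of order at least $\sqrt{s\log p/n}$. Under the same design assumptions, we prove the strong oracle property for every $s\le cn/\log p$ and every error distribution, with an explicit signal requirement. The key is to let the bandwidth grow with the sparsity. The optimal order $\sqrt{\log p/n}$ suffices for arbitrary errors when $s\lesssim(n/\log p)^{1/2}$, for finite variance when $s\lesssim(n/\log p)^{2/3}$, and for sub-exponential errors when $s\lesssim n/\log p$. A converse shows that bounded bandwidths can fail at every signal strength once $s\gg(n/\log p)^{1/2}$. For polynomial tails with infinite variance, the two results match and give a new, larger threshold for sparsity between $(n/\log p)^{1/2}$ and $(n/\log p)^{2/3}$. We also give a consistent tuning rule that requires neither the sparsity nor the error distribution.

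**Keywords:** Bandwidth, Fixed design, Heavy tails, Rank regression, Strong oracle property

# 1 Introduction

A central aim of high-dimensional regression is to do as well as if the important covariates were known. Folded concave penalties such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010a) can achieve this exactly. Fan, Xue and Zou (2014) showed that the local linear approximation (LLA) algorithm of Zou and Li (2008) returns the oracle estimator with high probability, which is called the strong oracle property.

Rank regression is attractive here because it is efficient under light tails and stable under heavy tails (Wang et al., 2020). Zhou, Wang and Zou (2024), hereafter ZWZ, made it scalable by convolving its loss with a kernel of bandwidth $h$. They consider a bounded fixed design, a restricted eigenvalue condition and $h=O(1)$. Their Theorem 2 gives the rate of the $\ell_1$-penalized estimator when $s=o(\sqrt{n/\log p})$. Their Theorem 4 gives the strong oracle property if, in addition, $s=o(\log p)$ and the smallest nonzero coefficient has order at least $\sqrt{s\log p/n}$. We quote the manuscript version of ZWZ throughout.

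Later work on CRR has mainly used random designs. Cai et al. (2025) obtained error bounds and inference for sub-Gaussian covariates. Zhang, Yang and Zhu (2026) developed oracle theory for distributed CRR at signal strength $\sqrt{\log p/n}$, assuming sub-Gaussian covariates and $s^2\log p=o(n)$. Both papers require a Lipschitz density for the error differences. Tan, Wang and Zhou (2022) reached the same signal strength for smoothed quantile regression with random designs. The strong oracle results of Loh (2017) and Pan, Sun and Zhou (2021) for robust M-estimators assume light-tailed random covariates and $n\gtrsim s^2\vee s\log p$. For fixed designs, d'Orsi et al. (2021) bounded the error of the penalized Huber estimator at larger sparsity, under an extra assumption that sparse directions spread over many observations.

We ask how far the strong oracle property extends with nothing added to the design assumptions of ZWZ. Let $\zeta$ be the difference of two errors and let $v_h=\mathbb E\min(1,\zeta^2/h^2)$. For bandwidths above the median of $|\zeta|$, the relevant sparsity condition turns out to be
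$$s\Big(\sqrt{\frac{v_h\log p}{n}}+\frac{\log p}{n}\Big)\lesssim1 .$$
Since $v_h\to0$ as $h\to\infty$ for every error distribution, a large bandwidth permits any $s\lesssim n/\log p$. We prove that this condition is sufficient, determine the accompanying signal requirement, and construct a design that gives converse bounds. Smoothing thus has a statistical role, in addition to the computational one for which it was introduced.

Several tools come from earlier work. Growing robustification parameters were used by Catoni (2012) and Sun, Zhou and Fan (2020) to reduce bias. CRR has no population bias, and we enlarge $h$ to widen the region where the loss is curved. Localization to an $\ell_1$ ball and contraction of reweighted $\ell_1$ steps follow Zhang (2010b), Fan et al. (2018) and Sun, Zhou and Fan (2020).

Section 2 introduces the estimators. Section 3 presents the upper bounds, the converse and the tuning rule. Section 4 discusses computation, and Section 5 works out examples. All theorems are proved in the supplement after the references.

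# 2 Convoluted Rank Regression

## 2.1 Notation and definitions

We observe $y_i=\mathbf x_i^{\mathrm T}\beta^*+\varepsilon_i$, $1\le i\le n$, with a fixed design $\mathbf X$ and i.i.d. errors. No assumption on the error distribution is made unless stated. Let $\mathbb A$ be the support of $\beta^*$, $s=|\mathbb A|\ge1$ and $\beta_{\min}=\min_{k\in\mathbb A}|\beta^*_k|$. We take $p\ge n\ge4$ and write
$$N=n/\log p .$$
If $p<n$, the upper bounds hold with $n$ in place of $p$ in $N$ and in the probabilities.

For an array $f_{ij}$, let $\mathbb U[f_{ij}]=\{n(n-1)\}^{-1}\sum_{i\ne j}f_{ij}$. Put
$$\mathbf d_{ij}=\mathbf x_i-\mathbf x_j,\quad \zeta_{ij}=\varepsilon_i-\varepsilon_j,\quad \zeta=\zeta_{12},\quad \Gamma=\mathbb U[\mathbf d_{ij}\mathbf d_{ij}^{\mathrm T}],\quad \|u\|_\Gamma^2=u^{\mathrm T}\Gamma u .$$
The coordinate vectors are $\mathbf e_k$, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix. Unless stated otherwise, positive constants $c,C$ depend only on the kernel and on $M,\rho$ below. In statements about LLA they may also depend on the penalty constants.

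## 2.2 The loss and its scale

Let $L_h(u)=\int|u-v|h^{-1}K(v/h)\,\mathrm dv$. The CRR loss and the oracle estimator are
$$Q(\beta)=\mathbb U\big[L_h(y_i-y_j-\mathbf d_{ij}^{\mathrm T}\beta)\big],\qquad \hat\beta^{\rm ora}\in\arg\min_{\beta_{\mathbb A^c}=0}Q(\beta).$$
The error distribution enters through
$$v_h=\mathbb E\min(1,\zeta^2/h^2),\qquad q_h=\mathrm P(|\zeta|\le h),\qquad \gamma_h=\sqrt{\frac{v_h}{N}}+\frac1N,\qquad \sigma_h=\frac h{q_h}.$$
Here $\gamma_h$ is the noise level of the gradient and $1/\sigma_h$ is the curvature. Let $b_h\in[0,1]$ be the smallest $b$ such that
$$\mathbb E\min(1,|\zeta|/h)^l\le \tfrac12\, l!\,v_hb^{l-2}\quad\text{for all integers }l\ge3 .$$

We always have $q_h>0$ and $q_h\ge1-v_h$. The function $v_h$ is continuous and decreases to zero, while $h^2v_h$ is nondecreasing. If the error distribution is continuous, then $v_{0+}=1$, and we define
$$\bar h(\eta)=\max\{h:v_h\ge\eta\},\qquad 0<\eta<1 .$$

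# 3 Theoretical Justifications at All Sparsity Levels

## 3.1 $\ell_1$-penalized CRR

Let $\tilde\beta^{\lambda_0}$ be any minimizer of $Q(\beta)+\lambda_0\|\beta\|_1$.

**Assumption 1.** *$K$ is an even Lipschitz probability density with $K(0)>0$ and $\int|t|K(t)\mathrm dt<\infty$. For some $\kappa$, $|K'(t)|\le\kappa/(1+t^2)$ almost everywhere.*

**Assumption 2.** *The columns of $\mathbf X$ are centered, and $\max_{i,k}|x_{ik}|\le M$.*

**Assumption 3.** *For some $\rho>0$, $\|\mathbf Xu\|_2^2\ge n\rho\|u\|_2^2$ whenever $\|u_{\mathbb A^c}\|_1\le3\|u_{\mathbb A}\|_1$.*

Assumptions 2 and 3 are exactly the design assumptions of ZWZ. Assumption 1 covers their Epanechnikov kernel, as well as the Gaussian and logistic kernels.

**Theorem 1.** *Under Assumptions 1–3 there are constants $C_0\ge M\vee1$ and $c_0>0$ such that, if*
$$C_0\gamma_h\le\lambda_0\le c_0q_h/s,\tag{3.1}$$
*then with probability at least $1-Cp^{-2}$,*
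$$\|\tilde\beta^{\lambda_0}-\beta^*\|_2+\|\tilde\beta^{\lambda_0}-\beta^*\|_\Gamma\le C\sigma_h\sqrt s\,\lambda_0 .$$

Condition (3.1) can be met for every error distribution as soon as $s\le cN$. Take any $h$ with $v_h\le c\min(1,N/s^2)$, and take $\lambda_0=C_0\gamma_h$.

## 3.2 Folded concave penalized CRR

Our signal requirement is expressed through
$$\tau=\sigma_h\Big(\lambda_0+\frac{b_h\sqrt s}{N}\Big).\tag{3.2}$$
We first control the oracle estimator coordinatewise. No incoherence condition or upper bound on sparse eigenvalues is needed.

**Theorem 2.** *Under Assumptions 1–3 and (3.1), with probability at least $1-Cp^{-2}$ the oracle estimator is unique and*
$$\|\hat\beta^{\rm ora}-\beta^*\|_2\le C\sigma_h\sqrt s\,\gamma_h,\qquad \|\hat\beta^{\rm ora}-\beta^*\|_\infty+\sigma_h\|\nabla Q(\hat\beta^{\rm ora})\|_\infty\le C\tau .$$

Let $p_\lambda$ be nondecreasing and concave on $[0,\infty)$ and differentiable on $(0,\infty)$, and set $p_\lambda'(0)=p'_\lambda(0+)$. For positive constants $a,a_1,a_2,a_3$ we require
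$$p'_\lambda\ge a_1\lambda\ \text{ on }[0,a_2\lambda],\qquad p'_\lambda=0\ \text{ on }[a\lambda,\infty),\qquad p'_\lambda(0)\le a_3\lambda .$$
SCAD and MCP qualify, and no relation between $a$ and $\rho$ is imposed. Starting from $\hat\beta^{(0)}=\tilde\beta^{\lambda_0}$, LLA computes
$$\hat\beta^{(t+1)}\in\arg\min_\beta\ \sigma_hQ(\beta)+\sum_{k=1}^pp'_\lambda(|\hat\beta_k^{(t)}|)\,|\beta_k| .\tag{3.3}$$
The factor $\sigma_h$ keeps the curvature of constant order as $h$ grows. The following is our main result.

**Theorem 3.** *Under Assumptions 1–3 and (3.1), there is a constant $C_*$ such that the following holds. If*
$$\lambda\ge C_*\tau\qquad\text{and}\qquad\beta_{\min}\ge C_*\lambda,$$
*then with probability at least $1-Cp^{-2}$, $\hat\beta^{\rm ora}$ has support $\mathbb A$ and*
$$\hat\beta^{(t)}=\hat\beta^{\rm ora}\quad\text{for all }t\ge1+\max\{0,\log_2(C_*\sqrt s\,\tau/\lambda)\}.$$
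*In particular, this holds for all $t\ge1+\frac12\log_2s$.*

When the error distribution and $h$ are fixed, $\sigma_h$ is a constant that can be absorbed into $a_1$ and $a_3$. Taking $\lambda_0=2C_0N^{-1/2}$ gives the following result for the original algorithm of ZWZ.

**Corollary 1.** *Let Assumptions 1–3 hold. Fix any error distribution and any $h>0$, and allow the constants to depend on them. If $s\le c\sqrt{n/\log p}$, $\lambda=C\sqrt{\log p/n}$ and $\beta_{\min}\ge C\lambda$, then with probability at least $1-Cp^{-2}$, iteration (3.3) without the factor $\sigma_h$ equals $\hat\beta^{\rm ora}$ for all $t\ge1+\frac12\log_2s$.*

Already at a fixed bandwidth, this removes the condition $s=o(\log p)$, the factor $\sqrt s$ in the signal, and the density assumption.

**Remark 1.** *ZWZ also allow discontinuous kernels and arbitrarily small bandwidths. Their oracle estimators are obtained by one further step. Since (3.3) identifies $\mathbb A$, an unpenalized refit on the selected variables equals the oracle estimator for any kernel and any bandwidth, including unsmoothed rank regression. A large selection bandwidth therefore costs no final efficiency.*

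## 3.3 Necessity of the conditions

The next result uses a single design for all error distributions and bandwidths.

**Theorem 4.** *Under Assumption 1 there are constants $M,c,n_0$, depending only on $K$, with the following property. Let $n\ge n_0$, $p\ge n^2$, and let $s\le cN$ be a power of two. There is a design satisfying Assumptions 2 and 3, with $\mathbb A=\{1,\dots,s\}$ and $\rho=1/8$, for which the following holds.*

*Take any error distribution, any $h$ with $v_h\ge1/N$, and $\beta^*_k=B>0$ for $k\in\mathbb A$. Suppose that*
$$s\gamma_h\ge1\qquad\text{or}\qquad B\le h\gamma_h .\tag{3.4}$$
*Then, with probability at least $1-Cp^{-1/40}$:*

*(i) for every $\lambda_0\ge M\gamma_h$, the estimator $\tilde\beta^{\lambda_0}$ vanishes on $\mathbb A$;*

*(ii) from any initial value vanishing on $\mathbb A$, no LLA iterate has support $\mathbb A$, whatever the concave penalty, the value of $\lambda$, and the positive factor multiplying $Q$.*

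Consider bandwidths with $q_h\ge1/2$ and $v_h\ge1/N$. For these, the sparsity condition $s\gamma_h\lesssim1$ is sharp. If also $b_h^2s\lesssim Nv_h$, the signal requirement $\beta_{\min}\gtrsim h\gamma_h$ is sharp.

For a fixed nondegenerate error distribution and $h=O(1)$, (3.4) holds as soon as $s\ge C\sqrt N$, however large $B$ is. Hence neither Theorem 2 nor Theorem 4 of ZWZ extends beyond square-root sparsity with a bounded bandwidth.

We can now optimize over $h$.

**Corollary 2.** *Let the error distribution be continuous and let $\sqrt N<s\le cN$.*

*(i) In the setting of Theorem 4, if $B\le\bar h(N/s^2)/s$, its conclusions hold for each $h$ with $v_h\ge1/N$.*

*(ii) Under Assumptions 1–3, if $s\le N^{2/3}$ and $\beta_{\min}\ge C\,\bar h(cN/s^2)/s$, then Theorem 3 applies with $h=\bar h(cN/s^2)$, $\lambda_0=C_0\gamma_h$ and $\lambda=C_*\tau$.*

To see (i), put $h_1=\bar h(N/s^2)$. For $h\le h_1$ we have $s\gamma_h\ge1$. For $h>h_1$, monotonicity of $h^2v_h$ gives $h\gamma_h\ge h_1/s\ge B$. For (ii), note that $\gamma_h=\sqrt c/s+1/N$, $q_h\ge1/2$ and $\sqrt s/N\le1/s$. Thus (3.1) holds and $\tau\le Ch/s$.

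**Remark 2.** *Theorem 4 concerns the LLA procedure for CRR, and is not a lower bound for all estimators. It omits the bandwidths with $v_h<1/N$. We also do not prove that the second term in (3.2) is necessary. At the bandwidth of Corollary 2, that term can matter only when $s\gg N^{2/3}$.*

## 3.4 Consistent tuning parameter selection

The appropriate bandwidth depends on $s$ and on the error distribution. We select it by a scale equation in the spirit of Huber (1964), combined with a search over sparsity levels. For each power of two $k\in[1,c_2N]$, put
$$\eta_k=c_1\min(1,N/k^2),\qquad \lambda_{0,k}=5C_0\sqrt{\eta_k/N}.$$

1. For dyadic $h\in2^{\mathbb Z}$, let $r_i$ be the residuals of the $\ell_1$-penalized fit with parameters $(h,\lambda_{0,k})$. Set $V_k(h)=\mathbb U[\min\{1,(r_i-r_j)^2/h^2\}]$.
2. Let $h_k$ be the largest dyadic $h$ with $V_k(h)>\eta_k$. Let $n_k$ count the coefficients of that fit whose absolute value exceeds $C_2h_k\lambda_{0,k}$.
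3. Let $\hat k$ be the largest $k$ with $n_k\ge k/3$. Starting from its fit, run (3.3) with bandwidth $h_{\hat k}$, with $h_{\hat k}$ in place of $\sigma_h$, and with $\lambda=C_3h_{\hat k}(\lambda_{0,\hat k}+\hat k^{1/2}/N)$.

**Theorem 5.** *Let Assumptions 1–3 hold and let the error distribution be continuous. The constants $c_1,c_2,C_2,C_3$ can be chosen so that the following holds. If $s\le c_2N/2$ and*
$$\beta_{\min}\ge C\,\bar h\big(c\min(1,N/s^2)\big)\Big(\frac1{s\vee\sqrt N}+\frac{\sqrt s}N\Big),\tag{3.5}$$
*then with probability at least $1-Cp^{-2}$ we have $s\le\hat k\le4s$, and every iterate with $t\ge1+\frac12\log_2\hat k$ has support $\mathbb A$ and equals the oracle estimator at bandwidth $h_{\hat k}$.*

For $\sqrt N<s\le N^{2/3}$, (3.5) has the same form as the requirement in Corollary 2(ii). The constants in the rule depend on $K$, $M$, the penalty and a lower bound for $\rho$.

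# 4 Computation

Every step above is a weighted $\ell_1$-penalized CRR problem, so the coordinate descent method of ZWZ applies. With weights $\omega_k\ge0$, the objective is a continuous coercive function of $(\mathbf X\beta,(\omega_k\beta_k)_k)$, because $L_h(u)\ge|u|$ and the columns are centered. Hence a minimizer always exists.

The tuning rule examines $O(\log n)$ values of $k$. For $h\ge Cn\max_{i,j}|y_i-y_j|$, the $\ell_1$-penalized fit is zero and $V_k(h)\le\eta_k$. Thus $h_k$ can be found by repeated halving from that level. The final LLA stage takes $O(\log s)$ steps.

# 5 Examples

Table 1 evaluates (3.2) with $\lambda_0=C_0\gamma_h$ for a fixed continuous error distribution. Constants may now depend on that distribution. Tail index $\nu$ means $\mathrm P(|\zeta|>t)\asymp t^{-\nu}$ for $t\ge1$.

*Table 1: Signal strength sufficient for the strong oracle property, with $N=n/\log p$.*

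| Errors | Sparsity | Order of $h$ | Order of $\beta_{\min}$ |
|---|---|---|---|
| Arbitrary | $s\lesssim N^{1/2}$ | $1$ | $N^{-1/2}$ |
| Finite variance | $s\lesssim N^{2/3}$ | $1+sN^{-1/2}$ | $N^{-1/2}$ |
| Sub-exponential | $s\le cN$ | $1+sN^{-1/2}$ | $N^{-1/2}$ |
| Tail index $\nu<2$ | $N^{1/2}\lesssim s\lesssim N^{2/3}$ | $(s^2/N)^{1/\nu}$ | $s^{-1}(s^2/N)^{1/\nu}$ |
| Tail index $\nu<2$ | $N^{2/3}\lesssim s\le cN$ | $(s^2/N)^{1/\nu}$ | $s^{1/2}N^{-1}(s^2/N)^{1/\nu}$ |

The entries follow from three facts for $h\ge1$. Finite variance gives $v_h\asymp h^{-2}$. A sub-exponential bound $\mathbb E|\zeta|^l\le l!\,C^l$ gives in addition $b_h\lesssim1/h$. Tail index $\nu<2$ gives $v_h\asymp h^{-\nu}$.

The order $N^{-1/2}$ is the information-theoretic limit familiar from Gaussian regression (Wainwright, 2009). For $s\ge\sqrt{2N}$, Corollary 2(i) matches the second, third and fourth rows up to constants. With Cauchy errors, for example, the threshold in the fourth row is $s\log p/n$.

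# Supplement: Technical Proofs

## S.1 Preliminary lemmas

We often drop the subscript $h$. Define
$$\Psi(t)=2\int_0^tK,\qquad D(t)=\frac1{1+t^2},\qquad \mu=\frac2h\mathbb EK(\zeta/h),\qquad \bar\gamma=\gamma+\frac{b\sqrt s}N .$$
Then $L_h'(t)=\Psi(t/h)$ and $L_h''(t)=2K(t/h)/h$. By Assumption 1, $\Psi$ is odd, nondecreasing, Lipschitz and bounded by one. Moreover,
$$|\Psi(t)|\asymp\min(1,|t|),\qquad |K(t+x)-K(t)|\le C|x|D(t)\quad\text{for }|x|\le1.\tag{S.1}$$
Centering gives $\Gamma=2\mathbf X^{\mathrm T}\mathbf X/(n-1)$. We also have $\Gamma_{kk}\le4M^2$ and $\rho\le M^2$. Condition (3.1) implies $s\gamma\le c_0q$. The constant $c_0$ is chosen small enough, after the other constants in S.1 and S.2.

The first lemma replaces the density assumption. It rests on an elementary form of the doubling phenomenon studied by Alon and Yuster (1995).

**Lemma 1.** *For every error distribution, $\mu\ge c/\sigma$ and $\mathbb ED(\zeta/h)\le Cq$.*

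*Proof.* Let $\pi_k=\mathrm P\{kh\le\varepsilon_1<(k+1)h\}$. Then $q\ge\sum_k\pi_k^2>0$. For any $x$, the event $|\zeta-x|\le h$ allows at most four values $j$ for the difference of the two cell indices. Each has probability $\sum_k\pi_k\pi_{k+j}\le\sum_k\pi_k^2$. Thus every interval of length $2h$ has $\zeta$-probability at most $4q_h$. Summing over such intervals bounds $\mathbb ED(\zeta/h)$.

Choose $\delta_0>0$ with $K\ge K(0)/2$ on $[-\delta_0,\delta_0]$. The interval bound at scale $\delta_0h$ gives $q_h\le4\lceil1/\delta_0\rceil q_{\delta_0h}$. Hence $\mathbb EK(\zeta/h)\ge cq$. ∎

**Lemma 2.** *Let $\phi$ be $\Psi$, $K$, $D$ or $t\mapsto\min(1,t^2)$. Let deterministic weights satisfy $|w_{ij}|\le w_i+w_j$, where $0\le w_i\le W_\infty$ and $n^{-1}\sum_iw_i^2\le W_2^2$. For each $h$, with probability at least $1-2p^{-5}$,*
$$\big|\mathbb U[w_{ij}\{\phi(\zeta_{ij}/h)-\mathbb E\phi(\zeta/h)\}]\big|\le C\big(W_2\sqrt{v_h/N}+W_\infty b_h/N\big).$$
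*With $b_h$ replaced by $1$, the bound holds for all $h>0$ simultaneously with probability at least $1-Cp^{-4}$.*

*Proof.* Following Hoeffding (1963), write the statistic as the average, over all permutations, of means $S_\pi$ over $\lfloor n/2\rfloor$ disjoint pairs. Within one such mean the terms are independent. The weights are at most $2W_\infty$ in absolute value, and their squares sum to at most $2nW_2^2$.

Since $|\phi(t)-\phi(0)|\le C\min(1,|t|)$, the $l$th absolute central moment of $\phi(\zeta/h)$ is at most $C^l\,l!\,vb^{l-2}$ for $l\ge2$. Expanding the exponential gives
$$\log\mathbb Ee^{\theta S_\pi}\le C\theta^2W_2^2v/n\qquad\text{whenever }|\theta|W_\infty b\le cn .$$
By Jensen's inequality the average obeys the same bound. Chernoff's inequality proves the first claim.

For the second claim, note that $\phi-\phi(0)$ is a difference of two functions of the form $\chi(|t|)$ or $\operatorname{sgn}(t)\chi(|t|)$. Here $\chi$ is continuous and nondecreasing, with $0\le\chi(t)\le C\min(1,t)$. For $K$, use the positive and negative parts of $K'$. It suffices to treat one such function.

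Choose $0=t_0<\dots<t_J=\infty$, with $J\le Cn$, so that each
$$\Delta_l(\zeta)=\chi(|\zeta|/t_{l-1})-\chi(|\zeta|/t_l)$$
has mean at most $1/n$. The endpoint values are understood as limits. Since $0\le\Delta_l\le C$, the preceding argument gives $\mathbb U[\Delta_l(\zeta_{ij})]\le C/N$ with probability at least $1-2p^{-5}$. For $h\in(t_{l-1},t_l]$, replacing $h$ by $t_l$ then changes the statistic by at most $CW_\infty/N$. Finally, apply the first argument at each $t_l$, use $v_{t_l}\le v_h$, and take a union bound. ∎

Let $\mathcal Z$ consist of $\mathbf e_1,\dots,\mathbf e_p$ and the following vectors, extended by zero outside $\mathbb A$:
$$s^{-1/2}\Gamma_{\mathbb{AA}}^{-1}\mathbf x_{i,\mathbb A}\ \ (i\le n),\qquad \Gamma_{\mathbb{AA}}^{-1}\mathbf e_{k,\mathbb A}\ \ (k\in\mathbb A),\qquad \Gamma_{\mathbb{AA}}^{-1}\Gamma_{\mathbb Ak}\ \ (k\le p).\tag{S.2}$$
Since $\Gamma_{\mathbb{AA}}\succeq2\rho I$, the three types have squared $\Gamma$-norms at most $M^2/(2\rho)$, $1/(2\rho)$ and $\Gamma_{kk}$, respectively. Thus $|\mathcal Z|\le4p$, and every $z\in\mathcal Z$ satisfies $\|z\|_\Gamma\le C$ and $\|z\|_1\le C\sqrt s$. In particular, the weights $w_i=|\mathbf x_i^{\mathrm T}z|$ have $W_2\le C$ and $W_\infty\le C\sqrt s$.

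By symmetry of $\zeta$, $\mathbb E\Psi(\zeta/h)=0$. Lemmas 1 and 2 therefore give an event $\mathcal E$, of probability at least $1-Cp^{-2}$, on which
$$\|\nabla Q(\beta^*)\|_\infty\le C_0\gamma/2,\qquad \|\nabla^2Q(\beta^*)-\mu\Gamma\|_{\max}\le C\gamma/h,\tag{S.3}$$
$$|z^{\mathrm T}\nabla Q(\beta^*)|\le C\bar\gamma,\qquad\|\{\nabla^2Q(\beta^*)-\mu\Gamma\}z\|_\infty\le C\bar\gamma/h\qquad(z\in\mathcal Z),\tag{S.4}$$
$$\mathbb U[D(\zeta_{ij}/h)(\mathbf d_{ij}^{\mathrm T}w)^2]\le Cq\|w\|_\Gamma^2+C\gamma\|w\|_1^2\qquad(w\in\mathbb R^p).\tag{S.5}$$
The first inequality fixes $C_0$, and (S.5) follows by applying Lemma 2 entrywise. The proofs of Theorems 1–3 are deterministic on $\mathcal E$.

Call $w$ *admissible* if
$$\|w_{\mathbb A^c}\|_1\le\max\Big\{3\|w_{\mathbb A}\|_1,\ \sqrt{\rho s/(8M^2)}\,\|w\|_2\Big\}.$$
The next lemma extends Assumption 3 to such directions by an averaging argument of Maurey type.

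**Lemma 3.** *Every admissible $w$ satisfies $\|w\|_1\le4\sqrt s\|w\|_2$ and $\|w\|_\Gamma^2\ge\rho\|w\|_2^2$.*

*Proof.* The first bound is immediate. So is the second when $\|w_{\mathbb A^c}\|_1\le3\|w_{\mathbb A}\|_1$.

Otherwise $\|w\|_1\le\frac43\|w_{\mathbb A^c}\|_1$. Let $\xi$ have independent random signs on $\mathbb A$ and zeros elsewhere, and put $w'=w+\|w\|_1\xi/s$. Then
$$\|w'_{\mathbb A}\|_1\ge\|w\|_1-\|w_{\mathbb A}\|_1=\|w'_{\mathbb A^c}\|_1,$$
so Assumption 3 applies to $w'$. Averaging over $\xi$ gives
$$2\rho\|w\|_2^2\le\mathbb E\|w'\|_\Gamma^2\le\|w\|_\Gamma^2+4M^2\|w\|_1^2/s\le\|w\|_\Gamma^2+\tfrac89\rho\|w\|_2^2 .\qquad∎$$

**Lemma 4.** *There are constants $\delta,c_*>0$ such that the following holds on $\mathcal E$ under (3.1). Let $\|\beta-\beta^*\|_1\le\delta h$, let $w$ be admissible, and suppose that*
$$\langle\nabla Q(\beta+w)-\nabla Q(\beta),w\rangle\le A\|w\|_2,\qquad 0\le A\le c_*q/\sqrt s .$$
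*Then $\|w\|_2+\|w\|_\Gamma\le C\sigma A$.*

*Proof.* Take $\delta\le1/(4M)$ and $\|u\|_1\le2\delta h$, so that $|\mathbf d_{ij}^{\mathrm T}u|/h\le4M\delta\le1$. By (S.1), (S.3) and (S.5),
$$w^{\mathrm T}\nabla^2Q(\beta^*+u)w\ge(\mu-C\delta q/h)\|w\|_\Gamma^2-C\gamma\|w\|_1^2/h .$$
By Lemmas 1 and 3, the right side is at least $\mu\|w\|_\Gamma^2/4$ when $\delta$ and $c_0$ are small. The Hessian is positive semidefinite everywhere. For $w\ne0$, integration along the segment therefore gives
$$A\|w\|_2\ge\frac\mu4\min\Big(1,\frac{\delta h}{\|w\|_1}\Big)\|w\|_\Gamma^2 .$$
If $\|w\|_1>\delta h$, Lemma 3 yields $A\ge\mu\delta h\rho/(16\sqrt s)\ge cq/\sqrt s$, which is impossible for small $c_*$. Hence the minimum equals one, and the claim follows from Lemmas 1 and 3. ∎

## S.2 Proofs of Theorems 1 and 2

*Theorem 1.* Let $w=\tilde\beta^{\lambda_0}-\beta^*$. Convexity, the optimality conditions and (S.3) give
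$$0\le\langle\nabla Q(\beta^*+w)-\nabla Q(\beta^*),w\rangle\le\tfrac32\lambda_0\|w_{\mathbb A}\|_1-\tfrac12\lambda_0\|w_{\mathbb A^c}\|_1 .$$
Thus $w$ is admissible. Apply Lemma 4 with $A=\frac32\lambda_0\sqrt s$. ∎

*Theorem 2.* Let $u=\hat\beta^{\rm ora}-\beta^*$. It is supported on $\mathbb A$, where $\nabla Q(\hat\beta^{\rm ora})$ vanishes. Lemma 4 with $A=C_0\gamma\sqrt s/2$ gives
$$\|u\|_2+\|u\|_\Gamma\le C\sigma\sqrt s\,\gamma,\qquad \|u\|_1\le C\sigma s\gamma\le\delta h.\tag{S.6}$$
Lemma 4 at $\beta=\hat\beta^{\rm ora}$ with $A=0$ now proves uniqueness.

Put $U=\mu\|\mathbf Xu\|_\infty/\sqrt s$. For $z\in\mathcal Z$, Taylor's formula gives
$$z^{\mathrm T}\nabla Q(\hat\beta^{\rm ora})-\mu z^{\mathrm T}\Gamma u=z^{\mathrm T}\nabla Q(\beta^*)+z^{\mathrm T}\{\nabla^2Q(\beta^*)-\mu\Gamma\}u+R_z,$$
where, by (S.1),
$$|R_z|\le Ch^{-2}\,\mathbb U\big[D(\zeta_{ij}/h)\,|\mathbf d_{ij}^{\mathrm T}z|\,(\mathbf d_{ij}^{\mathrm T}u)^2\big].$$
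The first two terms on the right of the expansion are at most $C\bar\gamma$ in absolute value, by (S.4) and (S.6).

The left side of (S.5) is at most $Cq$ for $w=z$, and at most $Cq\sigma^2s\gamma^2$ for $w=u$. Bound one factor $|\mathbf d_{ij}^{\mathrm T}u|$ by $2\|\mathbf Xu\|_\infty$ and apply the Cauchy–Schwarz inequality. This gives
$$|R_z|\le C\sqrt s\,\gamma\|\mathbf Xu\|_\infty/h\le C(s\gamma/q)\,U\le U/2 .$$
Therefore
$$|z^{\mathrm T}\nabla Q(\hat\beta^{\rm ora})-\mu z^{\mathrm T}\Gamma u|\le C\bar\gamma+U/2\qquad(z\in\mathcal Z).\tag{S.7}$$

For the vectors in (S.2) we have $z^{\mathrm T}\nabla Q(\hat\beta^{\rm ora})=0$, while $z^{\mathrm T}\Gamma u$ equals $\mathbf x_i^{\mathrm T}u/\sqrt s$, $u_k$ and $(\Gamma u)_k$, respectively. The first type gives $U\le C\bar\gamma+U/2$, so $U\le C\bar\gamma$. The other two types then give $\mu\|u\|_\infty+\mu\|\Gamma u\|_\infty\le C\bar\gamma$. Finally, $z=\mathbf e_k$ in (S.7) gives $\|\nabla Q(\hat\beta^{\rm ora})\|_\infty\le C\bar\gamma$. Since $\mu\ge c/\sigma$ and $\sigma\bar\gamma\le\tau$, the proof is complete. ∎

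## S.3 Proof of Theorem 3

Write $E_t=\|\hat\beta^{(t)}-\hat\beta^{\rm ora}\|_2$ and $G=\sigma\|\nabla Q(\hat\beta^{\rm ora})\|_\infty$. By Theorems 1 and 2,
$$E_0\le C\sigma\sqrt s\,\lambda_0\le C\sqrt s\,\tau,\qquad G\le C\tau .$$
For large $C_*$ we also have
$$G\le a_1\lambda/2,\qquad \beta_{\min}\ge2a_2\lambda,\qquad \min_{k\in\mathbb A}|\hat\beta_k^{\rm ora}|\ge a\lambda+\beta_{\min}/2 .$$
In particular, the oracle estimator has support $\mathbb A$.

Assume inductively that $E_t\le E_0$, and define
$$T_1=\{k\in\mathbb A:|\hat\beta_k^{(t)}|<a\lambda\},\qquad T_2=\{k\notin\mathbb A:|\hat\beta_k^{(t)}|>a_2\lambda\}.$$
Then $|T_1|^{1/2}\le2E_t/\beta_{\min}$ and $|T_2|^{1/2}\le E_t/(a_2\lambda)$. The weights in (3.3) vanish on $\mathbb A\setminus T_1$ and are at least $a_1\lambda$ on $\mathbb A^c\setminus T_2$.

Let $w=\hat\beta^{(t+1)}-\hat\beta^{\rm ora}$ and $\Delta=\langle\nabla Q(\hat\beta^{(t+1)})-\nabla Q(\hat\beta^{\rm ora}),w\rangle$. The optimality conditions give
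$$0\le\sigma\Delta\le a_3\lambda\|w_{T_1}\|_1+G\|w_{T_2}\|_1-\tfrac12a_1\lambda\|w_{\mathbb A^c\setminus T_2}\|_1 .\tag{S.8}$$
The two positive terms sum to at most $\vartheta E_t\|w\|_2$, where
$$\vartheta=\frac{2a_3\lambda}{\beta_{\min}}+\frac G{a_2\lambda}\le \frac{C}{C_*}\le1 .$$
It follows that
$$\|w_{\mathbb A^c}\|_1\le\Big(\frac{2\vartheta}{a_1}+\frac1{a_2}\Big)\frac{E_t}\lambda\|w\|_2\le\frac C{C_*}\sqrt s\,\|w\|_2 ,$$
so $w$ is admissible for large $C_*$.

By (S.6) we may apply Lemma 4 at $\beta=\hat\beta^{\rm ora}$, with
$$A=\vartheta E_t/\sigma\le E_0/\sigma\le c_*q/\sqrt s .$$
The last inequality follows from (3.1) and does not involve the penalty constants. We obtain $E_{t+1}\le C\vartheta E_t\le E_t/2$, which closes the induction.

If $E_t<a_2\lambda$, both $T_1$ and $T_2$ are empty. Then (S.8) gives $w_{\mathbb A^c}=0$ and $\Delta=0$, so $w=0$ by Lemma 4. For $t$ as in the theorem,
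$$E_{t-1}\le2^{1-t}C\sqrt s\,\tau\le C\lambda/C_*<a_2\lambda,$$
and hence $E_t=0$. ∎

## S.4 Proof of Theorem 4

We build a design on which any penalty weak enough to admit a true variable also admits a false one.

*Step 1: the design.* Let $\mathbf H$ be the Sylvester–Hadamard matrix of order $s$, so that $\mathbf H^{\mathrm T}\mathbf H=sI$ and $\mathbf H\mathbf 1=s\mathbf e_1$. Put $\ell=\lfloor n/(4s)\rfloor$. Let $I_1$ be the first $2\ell s\in[n/4,n/2]$ rows and let $I_2$ be the other $m\ge n/2$ rows.

On $I_1$, the matrix $\mathbf X_{\mathbb A}$ consists of $\ell$ copies of $\mathbf H$ and $\ell$ copies of $-\mathbf H$. It is zero on $I_2$. For $k\notin\mathbb A$, put $x_{ik}=0$ on $I_1$ and $x_{ik}=\Lambda(\xi_{ik}-\bar\xi_k)$ on $I_2$. Here $\Xi=(\xi_{ik})$ is a matrix of independent random signs with column means $\bar\xi_k$, and $\Lambda\ge1$ will be fixed in Step 5. Assumption 2 holds with $M=2\Lambda$. The constants in Steps 1–4 depend only on $K$.

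We use the following special case of Lemma 1 of Loh and Wainwright (2012). With probability at least $1-Ce^{-cm}$,
$$\|\Xi w\|_2^2/m\ge\tfrac12\|w\|_2^2-C(\log p/m)\|w\|_1^2\quad\text{for all }w .$$
By Hoeffding's inequality, $\max_k\bar\xi_k^2\le C\log p/m$ with probability tending to one. Centering the columns therefore only changes $C$. On the cone in Assumption 3 we obtain
$$\|\mathbf Xu\|_2^2/n\ge\tfrac14\|u\|_2^2-C\|u_{\mathbb A^c}\|_1^2/N\ge\tfrac18\|u\|_2^2,$$
because $s\le cN$.

*Step 2: a property of the null columns.* Fix $c_3>0$. We claim that, for some $c_4>0$ and with probability tending to one,
$$\max_{k\notin\mathbb A}\sum_{i\in I_2}\xi_{ik}\alpha_i\ge c_4\|\alpha\|_2\sqrt{\log p}\quad\text{for all }\alpha\in[-2,2]^m\text{ with }\|\alpha\|_2^2\ge c_3\log p.\tag{S.9}$$
The argument is that of Montgomery-Smith (1990) and Litvak et al. (2005).

Let $J=\lfloor\min(1/10,c_3/32)\log p\rfloor$, and fix $\alpha'\in[-2,2]^m$ with $\|\alpha'\|_2^2\ge8J$. Since $\alpha_i'^2\le\|\alpha'\|_2^2/(2J)$, the coordinates can be split greedily into $J$ groups, each of squared norm at least $\|\alpha'\|_2^2/(2J)$. By the Paley–Zygmund inequality and symmetry, the signed sum over a group is at least half its Euclidean norm with probability at least $3/32$. Hence
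$$\mathrm P\Big(\sum_i\xi_{ik}\alpha'_i\ge\|\alpha'\|_2\sqrt{J/8}\Big)\ge(3/32)^J\ge p^{-1/4}.$$
All null columns miss this event with probability at most $\exp(-p^{3/4}/2)$.

Since $p\ge n^2$, we may take a union bound over the at most $(4n+1)^n$ such vectors with entries in $\mathbb Z/n$. Every $\alpha$ in (S.9) is within $\ell_1$-distance one of a grid vector $\alpha'$. For large $n$, that vector satisfies $\|\alpha'\|_2^2\ge\|\alpha\|_2^2/4\ge8J$. This proves (S.9).

Fix a realization of $\Xi$ satisfying Step 1 and (S.9), with $c_3$ as in Step 3.

*Step 3: the gradient when $\beta_{\mathbb A^c}=0$.* For any $\beta$ with residuals $r_i$,
$$\nabla_kQ(\beta)=-\frac2n\sum_ix_{ik}R(r_i),\qquad R(t)=\frac1{n-1}\sum_{j=1}^n\Psi\Big(\frac{t-r_j}h\Big),\tag{S.10}$$
and $|R(r_i)|\le1$.

Let $V$ be the average of $\min(1,\zeta_{ij}^2/h^2)$ over distinct $i,j\in I_2$. The permutation argument of Lemma 2 and the multiplicative Chernoff bound give
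$$\mathrm P(V<v/2)\le e^{-\lfloor m/2\rfloor v/8}\le p^{-1/40}.$$
Assume from now on that $V\ge v/2$.

If $\beta_{\mathbb A^c}=0$, then $r_i=\varepsilon_i$ on $I_2$. Let $\alpha$ be the centered version of $(R(\varepsilon_i))_{i\in I_2}$. For $i\in I_2$ put $\alpha_i^\circ=(n-1)^{-1}\sum_{j\in I_2}\Psi(\zeta_{ij}/h)$. This vector is also centered. Every term of $R$ is nondecreasing, so $|\alpha_i-\alpha_j|\ge|\alpha_i^\circ-\alpha_j^\circ|$, and hence $\|\alpha\|_2\ge\|\alpha^\circ\|_2$.

Let $\varepsilon_{\rm med}$ be a sample median of the errors in $I_2$. Let $f_i$ be $(\varepsilon_i-\varepsilon_{\rm med})/h$ clipped to $[-1,1]$, and let $\bar f$ be the mean of the $f_i$. By (S.1),
$$\langle\alpha^\circ,f-\bar f\mathbf 1\rangle=\frac1{2(n-1)}\sum_{i,j\in I_2}\Psi(\zeta_{ij}/h)(f_i-f_j)\ge\frac cn\sum_{i,j\in I_2}(f_i-f_j)^2\ge c\|f-\bar f\mathbf 1\|_2^2 .$$
Thus $\|\alpha^\circ\|_2\ge c\|f-\bar f\mathbf 1\|_2$.

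Zero is a median of $f$, and a mean lies within one standard deviation of a median. So $\|f\|_2^2\le2\|f-\bar f\mathbf 1\|_2^2$. Also $\min(1,|\zeta_{ij}|/h)\le|f_i|+|f_j|$, which gives $V\le4\|f\|_2^2/m$. Altogether,
$$\|\alpha\|_2^2\ge c_3nv\ge c_3\log p$$
for a constant $c_3$ depending only on $K$. Since $\gamma\le2\sqrt{v/N}$, (S.9) and (S.10) yield
$$\|\nabla Q(\beta)\|_\infty\ge c_5\Lambda\gamma\qquad\text{whenever }\beta_{\mathbb A^c}=0.\tag{S.11}$$

*Step 4: the gradient when $\beta_{\mathbb A}=0$.* Now $r_i=y_i$ on $I_1$. For $k\in\mathbb A$, (S.10) gives
$$|\nabla_kQ(\beta)|\le\frac2{n-1}\sup_t\Big|\sum_{i\in I_1}x_{ik}\Psi\Big(\frac{y_i-t}h\Big)\Big| .$$
The vector $\mathbf X\beta^*$ equals $\pm Bs$ on $2\ell\le n/(2s)$ rows and is zero elsewhere. Replacing $y_i$ by $\varepsilon_i$ therefore changes the right side by at most $C\min(1/s,B/h)$. By (3.4), this is at most $C\gamma$.

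For fixed $t$, the resulting sum has mean zero because $\sum_{i\in I_1}x_{ik}=0$. Each term is bounded by one and has variance
$$\tfrac12\mathbb E\big\{\Psi((\varepsilon_1-t)/h)-\Psi((\varepsilon_2-t)/h)\big\}^2\le Cv .$$
Bernstein's inequality bounds the sum by $Cn\gamma$ with probability at least $1-2p^{-5}$.

Choose $2n+1$ points of $[-\infty,\infty]$ between which $\mathbb E\Psi((\varepsilon_1-t)/h)$ decreases in steps of $1/n$. Between consecutive points, monotonicity bounds the change of the sum by a sum of independent variables in $[0,2]$ with total mean at most one. That sum is at most $C\log p\le Cn\gamma$ with probability at least $1-p^{-5}$. A union bound over the grid and over $k$ shows that, with probability at least $1-Cp^{-2}$,
$$\max_{k\in\mathbb A}|\nabla_kQ(\beta)|\le C_6\gamma\qquad\text{whenever }\beta_{\mathbb A}=0.\tag{S.12}$$

*Step 5: conclusion.* Fix $\Lambda\ge1$ with $\Lambda\min(c_5,2)>C_6$. For any $\beta$, let $\beta^\circ$ be obtained by setting $\beta_{\mathbb A}$ to zero. Convexity and (S.12) give
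$$Q(\beta)\ge Q(\beta^\circ)-C_6\gamma\|\beta_{\mathbb A}\|_1 .$$
Hence, if all weights on $\mathbb A$ exceed $C_6\gamma$, every minimizer of $Q(\beta)+\sum_k\omega_k|\beta_k|$ vanishes on $\mathbb A$. This proves (i), since $M=2\Lambda>C_6$.

For (ii), let $\omega$ be $p'_\lambda(0)$ divided by the factor multiplying $Q$. If $\omega>C_6\gamma$, induction shows that all iterates vanish on $\mathbb A$. If $\omega\le C_6\gamma$, concavity makes all weights at most $C_6\gamma$. The optimality conditions then give $\|\nabla Q(\hat\beta^{(t)})\|_\infty\le C_6\gamma$ for $t\ge1$. By (S.11), each such iterate has a nonzero coordinate outside $\mathbb A$. ∎

## S.5 Proof of Theorem 5

We use the uniform part of Lemma 2. With probability at least $1-Cp^{-2}$, (S.3)–(S.5) hold for all $h$ with $b_h$ replaced by one, and
$$\big|\mathbb U[\min(1,\zeta_{ij}^2/h^2)]^{1/2}-v_h^{1/2}\big|\le CN^{-1/2}\quad\text{for all }h.\tag{S.13}$$
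On this event, Theorems 1–3 hold for data-dependent parameters, again with $b_h$ replaced by one.

Choose $c_1\le1/32$ with $5C_0\sqrt{c_1}\le c_0/2$, and take $c_2\le c_1$. Then $N\eta_k\ge c_1/c_2\ge1$ for every candidate $k$.

Fix a candidate $k\ge s$, and let $h$ satisfy $v_h\le16\eta_k$. Then $q_h\ge1/2$, $\gamma_h\le5\sqrt{\eta_k/N}$ and $s\lambda_{0,k}\le c_0/2$. So (3.1) holds, and the fit $\tilde\beta$ satisfies
$$\|\tilde\beta-\beta^*\|_2+\|\tilde\beta-\beta^*\|_\Gamma\le Ch\sqrt s\,\lambda_{0,k}.\tag{S.14}$$
The map $t\mapsto\min(1,|t|/h)$ is $1/h$-Lipschitz. Minkowski's inequality, (S.13) and (S.14) give
$$|V_k(h)^{1/2}-v_h^{1/2}|\le C\sqrt s\,\lambda_{0,k}+CN^{-1/2}\le\tfrac12\sqrt{\eta_k},\tag{S.15}$$
provided $c_2$ is small.

Let $h'$ be the largest dyadic number with $v_{h'}\ge4\eta_k$. Since $v_{h'}\le4v_{2h'}<16\eta_k$, (S.15) gives $V_k(h')>\eta_k$. It also gives $V_k(h)\le\eta_k$ whenever $v_h\le\eta_k/4$. Thus $h_k$ exists, $h_k\ge h'$, and
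$$\eta_k/4<v_{h_k}\le16\eta_k .$$
In particular, (3.1) and (S.14) hold at $h_k$.

By (S.14), if $C_2$ is large, at most $s/4$ coordinates of the fit have error exceeding $C_2h_k\lambda_{0,k}$. Hence $n_k\le5s/4$ for all $k\ge s$.

For $s\le k\le4s$ we have
$$h_k\le\bar h\big(c_1\min(1,N/s^2)/64\big),\qquad \lambda_{0,k}\le C/(s\vee\sqrt N).\tag{S.16}$$
So (3.5), with $c=c_1/64$ and $C$ large, implies $\beta_{\min}>2C_2h_k\lambda_{0,k}$. For these $k$ we therefore have $n_k\ge3s/4$. It follows that the candidate in $[s,2s)$ satisfies $n_k\ge k/3$, while no candidate above $4s$ does. Hence $s\le\hat k\le4s$.

At $h=h_{\hat k}$ we have $h\le\sigma_h\le2h$. Using $h$ in place of $\sigma_h$ multiplies the penalty by a factor in $[1,2]$, which only replaces $a_3$ by $2a_3$. With the corresponding $C_*$, the choice $C_3=2C_*$ gives $\lambda\ge C_*\tau$. By (3.5) and (S.16), $\beta_{\min}\ge C_*\lambda$. Theorem 3 completes the proof. ∎
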